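# Counting Solutions of Model RB: A Precision Threshold Equivalent to the Hardness of Counting Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of solutions of a random constraint satisfaction problem can often be estimated from its parameters alone. In this paper we ask how much more accurately it can be computed by reading the instance. We consider Model RB with any fixed parameters strictly inside the satisfiable region, and put $B=\ln^2 n/\ln\ln n$. For every constant $C$, a deterministic algorithm reaches relative error $\exp(-CB)$ in time $n^{O(1+C)}$ with high probability. We prove that randomized algorithms can do this with an exponent independent of $C$ if and only if counting cliques in worst-case graphs is fixed-parameter tractable, by randomized algorithms that may depend on the clique size. Hence, under the corresponding form of FPT ≠ #W[1], no polynomial-time algorithm reaches relative error $\exp(-\omega(B))$, or counts exactly, with success probability bounded away from zero.

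## Introduction

Phase transitions of random constraint satisfaction problems (CSPs) are studied largely in the hope of learning where the hard instances are. Model RB (Xu and Li 2000) suits this purpose well: its satisfiability threshold is known exactly, and it is a standard source of benchmarks (Xu et al. 2007). Bailey et al. (2007) carried the study of thresholds over to counting. Following them, Yin and Huang (2011) located the values at which the number of solutions in Model RB crosses a fixed power of the number of assignments. Under restrictions on domain size and tightness, they also showed that the expected number of solutions, which they call AE-count, is an estimate whose relative error tends to zero. They proposed the model as a benchmark for counting algorithms.

This proposal raises two questions. The first is how far an efficient counter can improve on AE-count. The second is whether any part of the counting task is provably hard.

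On the algorithmic side, the closest results concern random $k$-SAT (Galanis et al. 2021). For large $k$, He et al. (2027) reach relative error $\varepsilon$ in time polynomial in $n/\varepsilon$ at every density below condensation. Such a bound yields $O(\ln n)$ correct digits in polynomial time.

On the hardness side, polynomial interpolation (Lipton 1991) shows that partition functions with Gaussian weights are hard to compute exactly on average (Gamarnik and Kızıldağ 2018). Jiang et al. (2024) contrast such a result with an approximation algorithm for positively biased Gaussian tensor networks. The constraints of Model RB take only the values 0 and 1, so interpolation is not directly available. For 0/1 inputs, worst-case to average-case reductions are known for counting subgraphs of fixed size (Goldreich and Rothblum 2018, Boix-Adserà et al. 2019). We know of no earlier reduction of this kind for Model RB.

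In this paper we answer both questions for all fixed parameters strictly inside the satisfiable region. Any constant multiple of $B=\ln^2n/\ln\ln n$ digits can be computed in polynomial time (Theorem 2). Unless counting cliques is fixed-parameter tractable, no larger order of digits can be computed on even one percent of the instances (Theorem 1). The hypothesis is also necessary: if it fails, then one polynomial time bound suffices for all constant multiples of $B$ (Theorem 3).

The algorithm is a truncated cluster expansion, as in (Barvinok 2016, Patel and Regts 2017, Helmuth et al. 2020). Controlling such expansions by second moments goes back to (Aizenman et al. 1987), and Bencs et al. (2025) used second moments to obtain counting algorithms for spin glasses. The reduction hides a worst-case instance in the very weak correlations carried by long paths of random constraints. It amplifies these correlations at a bounded number of places, and extracts them from the counts of instances that each look random.

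## Preliminary

**Definition 1** (*Model RB*, Xu and Li 2000) *Fix an integer $k\ge2$ and rationals $\alpha>0$, $r>0$, $0<p<1$. An instance has $n$ variables with domain $[d]$, where $d=\lfloor n^\alpha\rfloor$, and $m=\lfloor rn\ln n\rfloor$ independent constraints. A constraint $e$ has a uniformly random scope of $k$ distinct variables and a uniformly random legal table $T_e$. A legal table is a function $[d]^k\to\{0,1\}$ with exactly $\lfloor pd^k\rfloor$ zeros.*

Put $D=d^k$, and let $q=1-p+o(1)$ be the fraction of ones in a legal table. The number of solutions is

$$X=\sum_{y\in[d]^n}\prod_eT_e(y),\tag{1}$$

and $E(X)=d^nq^m$. Formula (1) makes sense for arbitrary real arrays $T_e$, and it is linear in each of them. Throughout the paper we assume

$$p<1-\exp(-\alpha/r).\tag{2}$$

If the inequality is reversed, then $E(X)\to0$ and counting is trivial on almost all instances. We write

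$$L=\frac{\ln n}{\ln\ln n},\qquad B=L\ln n,\qquad R=\lfloor L/4\rfloor .$$

Note that $(\ln n)^L=n$. We always take $n$ large, and "w.h.p." means with probability $1-o(1)$. Hidden constants may depend on all fixed quantities, except that a hidden constant in an exponent of $n$ depends only on $k,\alpha,r,p$.

A random legal table is a table of independent Bernoulli($q$) entries, conditioned on the most likely number of ones. Hence, for every event,

$$\Pr\nolimits_{\rm legal}\le(D+1)\Pr\nolimits_{\rm independent}.\tag{3}$$

**Definition 2** (*Digits*) *A number $Y$ gives $b$ digits of $X$ if $|Y-X|\le\exp(-b)X$. Success probabilities are taken over the instance and the coins of the algorithm.*

**Definition 3** (*Tractability of #Clique*) *We call #Clique fixed-parameter tractable if there is a constant $c$ with the following property. For every $t$, some randomized algorithm counts the $t$-cliques of every $N_0$-vertex graph in time $O(N_0^c)$, with probability at least $2/3$. The algorithm and the hidden constant may depend on $t$.*

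The statement that #Clique is not fixed-parameter tractable is the randomized, non-uniform form of FPT ≠ #W[1] (Flum and Grohe 2004). The recent algorithms refuting the Exponential Time Hypothesis (see MIT Hardness Group 2026) are not known to contradict it.

**Definition 4** (*Paths and cycles*) *A path of length $j$ has distinct variables $v_0,\dots,v_j$ and constraints $e_1,\dots,e_j$, where $e_i$ contains $v_{i-1}$, $v_i$ and $k-2$ side variables of its own. A cycle of length $j\ge2$ is obtained by identifying $v_0$ with $v_j$. An embedding of one system of scopes in another consists of injections on variables and on constraints that map scopes onto scopes.*

Two variables are neighbours if they share a scope, and distances refer to this graph. The incidence graph joins each constraint to its variables. For a set $U$ of variables, let $m(U)$ be the number of constraints with scope inside $U$. We call $U$ connected if these constraints connect it. By (2), we can fix $r'>r$ with $\beta=\alpha+r'\ln(1-p)>0$.

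**Lemma 1** For any $m'\le m$, w.h.p. $m'$ random scopes have the following properties.

(a) Every variable has at most $\Delta=O(\ln n)$ constraints and at most $\Delta$ neighbours.

(b) $m(U)\le r'|U|\ln n$ for every $U$.

(c) $(k-1)m(U)-|U|\le6|U|/L+9$ whenever $|U|\le\sqrt n$.

(d) For every $j\ge2$, the cycle of length $j$ has at most $(\ln n)^{2j}$ embeddings.

*Proof.* It suffices to take $m'=m$. Part (a) follows from the Chernoff bound.

For (b), let $|U|=u$. Then $m(U)$ is binomial with mean at most $m(u/n)^2$. Put $z=r'n/(ru)\ge r'/r>1$. By the Chernoff bound, $U$ violates (b) with probability at most

$$\exp\big(-r'u\ln n\,(\ln z-1+1/z)\big)\le\exp\big(-\Omega(\ln n)\,u\ln(3n/u)\big).$$

There are at most $\exp(u\ln(3n/u))$ such sets, so a union bound applies.

For (c), let $j$ be least with $x=(k-1)j-u>6u/L+9$. Then $u/(k-1)\le j\le u+x$. The probability that some $u$-set contains $j$ constraints is at most

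$$\binom nu\binom mj\Big(\frac un\Big)^{kj}\le O(\ln n)^{u+x}\Big(\frac un\Big)^x\le n^{2u/L-x/3}\le n^{-3}.$$

For (d), the expected number of embeddings is at most $\big(n^{k-1}m/\binom nk\big)^j=O(\ln n)^j$. Apply Markov's inequality and sum over $j$. □

By (a), a variable lies in at most $(3\Delta)^u$ connected $u$-sets. These sets can be listed in time $n^{O(1)}(3\Delta)^u$.

The reduction needs an expansion of $\ln X$ in which some variables are fixed. Call a set $W$ of variables *scattered* if its members are pairwise at distance more than $2R$. The empty set is allowed. If a connected set $V$ contains at least two members of $W$, then it has at least $R$ variables within distance $R$ of each of them. Therefore

$$|V|\ge R\,|V\cap W|\quad\text{when } |V\cap W|\ge2.\tag{4}$$

Given $x\in[d]^W$, let $y$ be a uniform assignment that extends $x$. Put $f_e=T_e/q-1$. For a set $F$ of constraints and sets $A,V$ of variables, define

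$$\langle F\rangle=E_y\prod_{e\in F}f_e(y),\qquad z_x(A)=E_y\prod_{e\subseteq A}(1+f_e(y)),\qquad\psi_x(V)=\sum_{A\subseteq V}(-1)^{|V\setminus A|}\ln z_x(A).$$

These numbers depend on $x$ only through the variables concerned. By Möbius inversion, an instance with $m'$ constraints has exactly

$$d^{\,n-|W|}q^{m'}\exp\Big(\sum_V\psi_x(V)\Big)\tag{5}$$

solutions extending $x$, provided that all $z_x(A)$ are positive. Let $v(F)$ be the number of variables covered by $F$. For $W=\emptyset$ put $\Xi(\lambda)=\sum_F\lambda^{v(F)}\langle F\rangle$, so that $X=E(X)\,\Xi(1)$.

**Lemma 2** There is a constant $\gamma\in(0,\alpha)$, depending only on $k,\alpha,r,p$, with the following property. Fix scopes satisfying Lemma 1 and a scattered set $W$. Then, w.h.p. over the tables, the following hold for all $x$.

(a) All $z_x(A)$ are positive, and $\psi_x(V)=0$ unless $V$ is connected.

(b) For every variable $v$ and every $s\ge1$, we have $\sum_{V\ni v,\,|V|\ge s}|\psi_x(V)|\le n^{-\gamma s}$.

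(c) For $s\le\sqrt n$, the values $\psi_x(V)$ of all connected $V$ with $|V|\le s$ can be computed within $2^{-n}$ in time $n^{O(1+s/L)}$.

(d) If $W=\emptyset$, then $\ln\Xi(\lambda)$ is analytic and has modulus at most $n$ on $|\lambda|\le n^\gamma$.

*Proof.* Let $w(U)$ be the sum of $\langle F\rangle$ over the connected nonempty $F$ that cover exactly $U$. Put $u_0=\lceil(4+4\alpha)/\beta\rceil$, and take a positive rational $\gamma\le\min\{\beta/20,\ \alpha/(16u_0)\}$. We first show that w.h.p.

$$|w(U)|\le n^{-4\gamma|U|}\quad\text{for all }U\text{ and }x.\tag{6}$$

The arrays $f_e$ are independent and centred, so the different $\langle F\rangle$ are orthogonal. The covariance matrix of $f_e$ has norm $\sigma^2=(1/q-1)D/(D-1)$. If $F$ covers exactly $U$, then $\langle F\rangle$ is the average of $d^{|U\setminus W|}$ distinct entries of $\bigotimes_{e\in F}f_e$. Hence $E\langle F\rangle^2\le\sigma^{2|F|}d^{-|U\setminus W|}$, and Lemma 1(b) gives

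$$E\,w(U)^2\le(1+\sigma^2)^{m(U)}d^{-|U\setminus W|}\le d^{|U\cap W|}\,n^{-(\beta-o(1))|U|}.$$

By (4), a connected $u$-set contains at most $1+u/R$ members of $W$. By Markov's inequality, (6) fails for some $u$-set and some $x$ with probability at most

$$n(3\Delta)^u\,d^{2(1+u/R)}\,n^{-(\beta-8\gamma-o(1))u}\le n^{1+2\alpha-\beta u/2}.$$

The sum over $u\ge u_0$ is $O(1/n)$.

For $u<u_0$, Lemma 1(c) gives $m(U)=O(1)$. Fix $F$ and $x$, choose $e\in F$, and condition on the other tables. The scope of $e$ has $k'\ge1$ variables outside $W$. So $\langle F\rangle$ is a combination of $d^{k'}$ entries of $f_e$ with coefficients $O(d^{-k'})$. By Hoeffding's inequality and (3), $|\langle F\rangle|\le d^{-1/3}$ except with probability $\exp(-\Omega(d^{1/3}))$. There are polynomially many cases, and $O(d^{-1/3})\le n^{-4\gamma u_0}$. This proves (6).

The rest is an induction in the manner of (Dobrushin 1996). Give each variable a complex weight $\lambda_v$ with $|\lambda_v|\le n^{2\gamma}$. Let $z(A;\lambda)$ be the sum, over all $F$ inside $A$, of $\langle F\rangle$ times the weights of the variables covered by $F$. Thus $z(A;1)=z_x(A)$. Separating the component that covers $v\in A$ gives

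$$z(A;\lambda)=z(A\setminus v;\lambda)+\sum_{v\in U\subseteq A}w(U)\Big(\prod_{u\in U}\lambda_u\Big)z(A\setminus U;\lambda).$$

By induction on $|A|$, all these numbers are nonzero and

$$\left|\frac{z(A;\lambda)}{z(A\setminus v;\lambda)}-1\right|\le\sum_{u\ge2}(3\Delta)^un^{-2\gamma u}2^u\le\frac12 .$$

So $\ln z(A;\lambda)$ is analytic with modulus at most $|A|$, and $z_x(A)>0$. This gives (d). If $V$ is disconnected, then $\ln z_x$ is additive over its parts and the alternating sum vanishes. This gives (a).

Define $\psi(V;\lambda)$ from $z(\cdot;\lambda)$ as before. It has modulus at most $4^{|V|}$, and it vanishes whenever $\lambda_v=0$ for some $v\in V$. The Schwarz lemma in each variable gives $|\psi_x(V)|\le(4n^{-2\gamma})^{|V|}$. Summing over connected sets gives (b).

For (c), let $V$ be connected. By Lemma 1(c), its incidence graph has cycle rank at most $6|V|/L+10$. Deleting at most that many variables, each on a remaining cycle, leaves a forest. Enumerating their values and using dynamic programming computes each $z_x(A)$ with $A\subseteq V$. The total time is $n^{O(1)}(6\Delta)^sd^{6s/L}=n^{O(1+s/L)}$. □

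## Phase Transition in the Precision of #CSP

**Theorem 1** Assume (2). There is a constant $c_1$, depending only on $k,\alpha,r,p$, such that the following holds for all $t\ge3$, $c\ge1$ and $\delta>0$. Suppose that a randomized algorithm with running time $O(n^c)$ gives $25k\alpha t^2B$ digits of $X$ with probability at least $\delta$, for all large $n$. Then the $t$-cliques of every $N_0$-vertex graph can be counted in randomized time $O(N_0^{c_1c})$.

An algorithm that gives $\omega(B)$ digits meets the requirement on digits for every $t$, with the same $c$. So Theorem 1 has the following consequence.

**Corollary 1** Assume (2), and assume that #Clique is not fixed-parameter tractable. If $b(n)/B\to\infty$, then every randomized polynomial-time algorithm satisfies

$$\liminf_{n\to\infty}\Pr[\text{the output gives }b(n)\text{ digits of }X]=0.$$

In particular, the same holds for the probability that the output equals $X$.

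We prove Theorem 1 through three lemmas. Put

$$N=\lfloor d^{1/10}\rfloor,\qquad\eta=\frac{\gamma}{30k\alpha},\qquad\ell=\lfloor\eta L\rfloor,\qquad J=\lceil3/\eta\rceil,\qquad K=d^{3k\ell},\qquad G=t(t-1)J.$$

Then

$$2L\le J\ell\le4L,\qquad\Omega(B)\le\ln K\le\gamma B/10,\qquad G\ln K\le12k\alpha t^2B.\tag{7}$$

Suppose we are given an $N\times N$ matrix $Q_{uv}$ for each ordered pair of distinct $u,v\in[t]$, with integer entries in $[0,\exp(\ln^{3/2}n)]$. We shall compute

$$\mathrm{Val}=\sum_{a\in[N]^t}\ \prod_{u\ne v}Q_{uv}(a_u,a_v).$$

The *planted instance* is generated as follows.

(1) Take $t$ variables, and join each ordered pair by a path of length $J\ell$. The paths are otherwise disjoint. Place this structure on uniformly random distinct variables, and let $W$ be the set of all its variables.

(2) Add $m-G\ell$ independent random scopes. Their constraints form the *background*.

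(3) Give all $m$ constraints independent random legal tables, and list them in random order.

Cut each path into $J$ *segments* of length $\ell$. The ends of the segments are *nodes*, and their other variables are *interior*. The first constraint of each segment is its *control*. There are $G$ controls, and every node starts at least one segment.

**Lemma 3** The planted instance is within total variation distance $o(1)$ of Model RB.

*Proof.* Only the scopes matter. Fix the $t$ chosen variables, and let the paths choose their other variables independently of one another. This changes the distribution by $O(L^2/n)$. We can now insert the paths one at a time. It is enough to compare a list of $m'\ge m/2$ random scopes with the same list after a random path between two fixed variables has been written into $J\ell$ random positions.

Let $\Lambda$ be the likelihood ratio, and let $\Gamma,\Gamma'$ be two independent such paths. The second moment of $\Lambda$ is the expectation of $\binom nk^i$, where $i$ is the number of positions that both paths use, on the event that they put the same scopes in these positions. Hence

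$$E\Lambda^2\le\sum_{S\subseteq\Gamma}\left(\frac{\binom nk}{m'-J\ell}\right)^{|S|}\Pr[S\subseteq\Gamma'].$$

Suppose that $S\ne\Gamma$ has $j$ constraints, and that $a$ of its maximal runs of consecutive constraints touch neither end. Then $S$ covers $j(k-1)+a$ variables other than the ends. A run that touches an end has one possible location in $\Gamma'$. Any other run has at most $2J\ell$, counting direction. Therefore

$$\Pr[S\subseteq\Gamma']\le(k!)^j(2J\ell)^a(2/n)^{j(k-1)+a}.$$

The term of $S$ is thus at most $z^j(4J\ell/n)^a$, where $z=O(1/\ln n)$. In the same way, the term of $\Gamma$ is at most $nz^{J\ell}\le n^{-1+o(1)}$. Summing over the runs gives

$$E\Lambda^2\le\frac1{(1-z)^2}\sum_{a\ge0}\left(\frac{4(J\ell)^2z}{n(1-z)}\right)^a+o(1)=1+o(1).$$

Since $E\Lambda=1$, we get $E|\Lambda-1|=o(1)$. □

We next replace the tables of the controls by real arrays. The variables of a constraint $e_i$ on a path are listed as $v_{i-1}$, $v_i$, and then the side variables.

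**Definition 5** (*Probe*) *For a constant $M$, split $[d]$ into $M$ groups whose sizes differ by at most one. A probe consists of $N$ lists of $N^2$ pairs of values, where all $2N^3$ values are distinct and lie in one group. A random probe chooses first the group and then the values uniformly.*

*For a pair $\pi=(y,y')$ in list $a$, let $\chi_\pi$ be the array equal to $1$ at $(a,y,1,\dots,1)$, to $-1$ at $(a,y',1,\dots,1)$, and to $0$ elsewhere. An array on the probe is a sum $g=\sum_\pi c_\pi\chi_\pi$, where $|c_\pi|\le d^\ell$ and each $c_\pi$ is an integer multiple of $2^{-\lceil2\log_2K\rceil}$.*

The next lemma is a local list-correction statement. Results of this type for linear functions on the Boolean cube are due to Amireddy et al. (2024). We need a version for legal tables and approximate values, and we prove it directly.

**Lemma 4** For every $\delta>0$ there are constants $M$ and $\delta'>0$, and a randomized procedure, with the following property. Let $\Phi$ be a linear function of arrays. Let $Y$ be a function on legal tables such that $|Y(T)-\Phi(T)|\le\tau$ for at least a fraction $\delta$ of them. Let the probe be random, and let $g$ be an array on it, chosen as an arbitrary function of the probe. Given the probe and $g$, but not $\tau$, the procedure evaluates $Y$ at $O(\ln^3n)$ tables. With probability at least $\delta'$ it returns $\Phi(g)$ within $K\tau$.

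*Proof.* Call $T$ accurate if $|Y(T)-\Phi(T)|\le\tau$. Choose $M_0$ large in terms of $\delta$, and then $M$ large in terms of both.

Split the entries of a table into $M$ blocks, according to the group of the second coordinate. Choose $\kappa\in[M_0]$ uniformly. Number the blocks at random, subject to the block of the probe having number $\kappa$. The numbering is then uniform and independent of $\kappa$.

Draw a random legal table $T^0$. Draw $T^1$ uniformly among the tables with the same number of ones in each block. Given these numbers, all blocks of both tables are independent. W.h.p. every block has density in $[q/2,(1+q)/2]$. For $\omega\in\{0,1\}^M$, let $T^\omega$ take block $i$ from $T^{\omega_i}$. By linearity,

$$\Phi(T^\omega)=\Phi(T^0)+\sum_i\omega_ia_i$$

for some real numbers $a_i$.

*Step 1: learning the $a_i$.* Let $A$ be the set of $\omega$ for which $T^\omega$ is accurate. Call $i$ determined if the $i$th unit vector lies in the span of $A-A$.

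Suppose that $j\ge1$ indices are undetermined. A generic vector orthogonal to $A-A$ is nonzero at all of them, and its linear form is constant on $A$. A linear form with at least $j$ nonzero coefficients takes any given value on at most a fraction $j^{-1/2}$ of the cube (Erdős 1945). So, with $\varepsilon=\delta/16$, either $|A|<\varepsilon2^M$ or $j\le\varepsilon^{-2}$.

Exchanging a block between $T^0$ and $T^1$ preserves their joint distribution. Hence $\Pr[T^0\text{ is accurate and }|A|<\varepsilon2^M]\le\varepsilon$. As the numbering is random,

$$\Pr[T^0\text{ is accurate and some }i\le M_0\text{ is undetermined}]\le\varepsilon+\frac{M_0}{\varepsilon^2M}\le\frac\delta8.\tag{8}$$

The procedure guesses $A$, and is right with probability $2^{-2^M}$. For determined $i$, a linear combination of the values $Y(T^\omega)$ with $\omega\in A$ then gives $\hat a_i=a_i+O(\tau)$.

*Step 2: correcting $Y$ on one block.* Let $y$ range over the fillings of block $\kappa$ with the prescribed number of ones. For $\omega\in\{0,1\}^{\kappa-1}$, let $T(\omega,y)$ take block $i<\kappa$ from $T^{\omega_i}$, block $\kappa$ from $y$, and the later blocks from $T^0$.

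Let $\varphi^-(y)$ be the fraction of $\omega$ for which $Y-\Phi<-\tau$ at $T(\omega,y)$. Let $\varphi^+(y)$ be the fraction for which $Y-\Phi\le\tau$. Let $\bar\varphi^\pm$ be their means over $y$. By the symmetry used above, $\bar\varphi^+-\bar\varphi^-$ is the conditional probability that $T^0$ is accurate, given this difference. Therefore

$$\Pr[T^0\text{ is accurate and }\bar\varphi^+-\bar\varphi^-\ge\delta/2]\ge\delta/2.\tag{9}$$

For either sign, let $\xi_\kappa$ be the value of $\varphi^\pm$ at block $\kappa$ of $T^0$. Then $\xi_{\kappa+1}$ is the average of $\varphi^\pm$ at two independent fillings. So $E\xi_\kappa^2-E\xi_{\kappa+1}^2=\frac12E\,\mathrm{Var}_y\varphi^\pm$. This telescopes, and for random $\kappa$ we get

$$E(\mathrm{Var}_y\varphi^++\mathrm{Var}_y\varphi^-)\le4/M_0.$$

Thus the sum of the variances exceeds $\delta^2/6400$ with probability at most $\delta/16$.

Combine this with (8) and (9). With probability at least $\delta/4$, all $i\le M_0$ are determined, $\bar\varphi^+-\bar\varphi^-\ge\delta/2$, the variances sum to at most $\delta^2/6400$, and the block densities are as above. Assume these events, and put $u=(\bar\varphi^++\bar\varphi^-)/2$. By Chebyshev's inequality, $\varphi^-(y)<u<\varphi^+(y)$ for at least 99% of the $y$. For such $y$, the error $Y-\Phi$ of rank $\lceil u2^{\kappa-1}\rceil$ among the tables $T(\omega,y)$, in increasing order, lies in $[-\tau,\tau]$.

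The procedure guesses this rank, and is right with probability at least $2^{-M_0}$. It defines $Y'(y)$ as the number of that rank among

$$Y(T(\omega,y))-\sum_{i<\kappa}\omega_i\hat a_i,\qquad\omega\in\{0,1\}^{\kappa-1}.$$

Then $Y'(y)=\Phi(T(0,y))+O(\tau)$ outside a set $\mathcal E$ of fillings of measure at most $1/100$.

*Step 3: the errors miss the probe.* Let $P$ be the set of the $s=2N^3$ entries used by the probe. So far only its block has been used. Call $P$ bad if some pattern on $P$ satisfies $\Pr[y\in\mathcal E\mid y\text{ has this pattern}]>1/10$. Let $\theta$ be the probability that $P$ is bad. We claim that $\theta=o(1)$.

For each bad $P$ choose such a pattern, and let $\Lambda_P$ be the density of the conditioned distribution. Let $\Lambda$ be the average of $\Lambda_P$ over bad $P$. Then $E[(\Lambda-1)1_{\mathcal E}]\ge0.09$, so $\mathrm{Var}\,\Lambda\ge0.81$ by the Cauchy–Schwarz inequality.

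On the other hand, $s^2=o(d)$. So a pattern on at most $2s$ entries has $1+o(1)$ times the probability that it would have for independent entries. Hence $E\Lambda_P\Lambda_{P'}\le(1+o(1))C^{|P\cap P'|}$ for a constant $C>1$. A given set of $i$ entries of $P$ lies in an independent $P'$ with probability at most $(2Ms/d)^i$. Therefore

$$E\,C^{|P\cap P'|}\le(1+2CMs/d)^s=1+o(1).$$

It follows that $\mathrm{Var}\,\Lambda\le o(1)/\theta^2$, which proves the claim.

*Step 4: evaluation.* Suppose that $P$ is not bad. Binary expansion gives $g=\sum_i2^ig^{(i)}$, with $O(B)$ terms and $\sum_i2^i\le2d^\ell$. Each $g^{(i)}$ is a combination of the $\chi_\pi$ with coefficients in $\{0,\pm1\}$.

Draw $y$ conditioned to be 1 where $g^{(i)}=-1$ and 0 on the rest of $P$. Then $y+g^{(i)}$ is also a uniform filling conditioned on a pattern on $P$. With probability at least $0.8$, both avoid $\mathcal E$, and then

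$$Y'(y+g^{(i)})-Y'(y)=\Phi(g^{(i)})+O(\tau).$$

For each $i$ take the median of $O(\ln n)$ trials, and add the medians with weights $2^i$. W.h.p. the total error is $O(d^\ell\tau)\le K\tau$. □

Write $X(g_1,\dots,g_G)$ for the value of (1) on the planted instance when the controls carry the arrays $g_1,\dots,g_G$. The *fixed data* consist of all scopes and all tables other than those of the controls.

**Lemma 5** Give each control a probe, independently of the fixed data. In time $n^{O(1)}$ one can compute a number $X_*>0$ and an array $g_j$ on each probe such that, w.h.p.,

$$|X(g_1,\dots,g_G)/X_*-\mathrm{Val}|\le1/4,$$

and $X(T_1,\dots,T_G)\le K^GX_*$ for all legal $T_1,\dots,T_G$. The array $g_j$ depends only on its own probe, the fixed data and the matrices $Q_{uv}$.

*Proof.* Whenever a computation below fails or exceeds its time bound, it returns a default value.

*Step 1: the background is almost a product on $W$.* W.h.p. the background satisfies Lemma 1, and then its balls of radius $2R$ have at most $n^{1/2+o(1)}$ variables. The set $W$ is random and has size $O(L)$, so w.h.p. it is scattered in the background. Thus Lemma 2 applies.

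Let $X_0(x)$ be the number of solutions of the background that extend $x\in[d]^W$. Group the terms of (5) according to $S=V\cap W$. For $v\in W$, let $\ln\mu_v(x_v)$ be the sum of $\psi_x(V)$ over $V\ni v$ with $|V|<R$. By (4), this depends only on $x_v$. Let $X_*$ be the value of (5) when only the sets $V$ disjoint from $W$ with $|V|<R$ are kept.

By Lemma 2(c), these numbers can be computed in time $n^{O(1)}$, with error at most $n^{-\gamma R}$ in their logarithms. From now on the symbols denote the computed rational values. Put $\zeta=2n^{-\gamma R}$. Lemma 2(b) and (4) give $\mu_v\in[1/2,2]$ and

$$X_0(x)=(1+O(n\zeta))\,X_*\prod_{v\in W}\mu_v(x_v)\ \exp\Big(\sum_{\emptyset\ne S\subseteq W}\rho_S(x_S)\Big),\qquad|\rho_S|\le\zeta^{|S|}.\tag{10}$$

The first factor does not depend on $x$. Since $|W|\le Gk\ell$, legal tables give $X\le\sum_xX_0(x)\le2(2d)^{Gk\ell}X_*\le K^GX_*$.

*Step 2: each segment can be inverted.* Consider a segment with constraints $e_1,\dots,e_\ell$ and variables $v_0,\dots,v_\ell$. For $2\le i\le\ell$ define the $d\times d$ matrix

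$$A_i(a,b)=\mu_{v_{i-1}}(a)\sum_{z\in[d]^{k-2}}T_{e_i}(a,b,z)\,\mu(z),$$

where $\mu(z)$ is the product of the weights of the side variables. The weights depend only on the background and $W$, so the tables here are independent of them.

Fix a list of the probe and a vector $\phi$ with $\|\phi\|_\infty=|\phi(b)|=1$. Changing the entry $T_{e_i}(y,b,1,\dots,1)$ changes $(A_i\phi)(y)$ by at least $2^{1-k}$. So, for independent entries, each pair $(y,y')$ of the list satisfies $|(A_i\phi)(y)-(A_i\phi)(y')|\ge2^{-k}$ with probability at least $\min(q,1-q)$. These $N^2$ events are independent.

The matrix $A_i$ has $\ell_\infty$ operator norm at most $(2d)^{k-1}$. The unit sphere of a fixed subspace of dimension at most $N$ has a net of mesh $2^{-k-2}(2d)^{1-k}$ and size $\exp(O(N\ln d))$. By a union bound and (3), except with probability $\exp(-\Omega(N^2))$, every list and every $\phi$ in the subspace satisfy

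$$\max_{(y,y')}|(A_i\phi)(y)-(A_i\phi)(y')|\ge2^{-k-1}\|\phi\|_\infty .$$

In particular $\|A_i\phi\|_\infty\ge2^{-k-2}\|\phi\|_\infty$.

Apply this for $i=\ell,\ell-1,\dots,2$ to the successive images of $\mathbb R^N$, the space of the first $N$ coordinates. Put $A=A_2\cdots A_\ell$, and for $\pi=(y,y')$ put $u_\pi=(A(y,b)-A(y',b))_{b\in[N]}$. W.h.p. every list satisfies

$$\max_\pi|u_\pi\cdot\phi|\ge2^{-(k+2)\ell}\|\phi\|_\infty\quad\text{for all }\phi\in\mathbb R^N.$$

By duality, every $u\in\mathbb R^N$ equals $\sum_\pi c_\pi u_\pi$ over that list, with $\|c\|_1\le2^{(k+2)\ell}\|u\|_1$. Linear programming finds such coefficients.

Give the control the array $g=\sum c_\pi\chi_\pi$. Fix end values $a,b\in[N]$, and sum the product of the segment's arrays over its interior variables, with the weights $\mu$. The result is

$$S(a,b)=\mu(1,\dots,1)\sum_{\pi\text{ in list }a}c_\pi u_\pi(b).$$

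So we can prescribe the matrix $S$ row by row. Prescribe $Q_{uv}$ for the first segment of the path from $u$ to $v$, and the identity for its other segments. In addition, for each node $v$, choose one segment starting at $v$ and divide row $a$ of its matrix by $\mu_v(a)$.

The coefficients needed are at most $\exp(o(B))<d^\ell$. Round them as in Definition 5 to obtain $g_j$. Since $2N^3d^\ell(2d)^{k\ell}\le K$, rounding changes each $S(a,b)$ by at most $1/K$. By the same inequality, the sum defining $S(a,b)$ is at most $K$ when every term is replaced by its absolute value.

*Step 3: summing over $W$.* The number $X(g_1,\dots,g_G)$ is the sum over $x$ of $X_0(x)$ times the product of the planted arrays. Every node starts a segment, so a term vanishes unless all nodes take values in $[N]$. Insert (10) and expand the exponential as a power series.

The constant term of the series contributes the sum, over the node values, of the node weights times the product of the matrices $S$. By the choice of these matrices, this is $\mathrm{Val}\pm\exp(o(B))/K$.

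Now consider a term $\rho_{S_1}\cdots\rho_{S_j}/j!$, and put $s=\sum_i|S_i|$. It involves the interiors of at most $s$ segments. For fixed node values, each of those segments contributes at most $K$ in absolute value. Every other segment sums to an entry of its matrix $S$, which is at most $\exp(o(B))$ in absolute value. The node values and their weights contribute a factor of at most $(2N)^G$. So all nonconstant terms together contribute at most

$$\exp(o(B))\Big(\exp\big((1+K\zeta)^{|W|}-1\big)-1\Big)=o(1),$$

because $K\zeta\le\exp(-\gamma B/10)$ by (7). Finally $\mathrm{Val}\le\exp(o(B))$, so the factor $1+O(n\zeta)$ changes the result by $o(1)$. □

*Proof of Theorem 1.* Generate the fixed data, and fix random coins for the given algorithm. Let $Y_1(T_1,\dots,T_G)$ be its output when the controls carry the legal tables $T_1,\dots,T_G$. Put

$$\tau=\exp(-25k\alpha t^2B)\max_{T_1,\dots,T_G}X(T_1,\dots,T_G).$$

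We construct functions $Y_j$ and constants $\delta_j>0$ such that

$$\Pr\big[\,|Y_j(T_j,\dots,T_G)-X(g_1,\dots,g_{j-1},T_j,\dots,T_G)|\le K^{j-1}\tau\,\big]\ge\delta_j.\tag{11}$$

The probability is over all random choices, including random legal tables $T_j,\dots,T_G$. By Lemma 3, (11) holds for $j=1$ with $\delta_1=\delta/2$.

Given $Y_j$, take the procedure of Lemma 4 with parameter $\delta_j/2$. Draw its probe and its coins once, and let $g_j$ be the array of Lemma 5. Define $Y_{j+1}(T_{j+1},\dots,T_G)$ by running this procedure on the function $Y_j(\cdot,T_{j+1},\dots,T_G)$. By (11), with probability at least $\delta_j/2$, this function is accurate on at least a fraction $\delta_j/2$ of the tables. The new probe and coins are independent of that event. Hence (11) holds for $j+1$ with $\delta_{j+1}=\delta'\delta_j/2$.

By Lemma 5 and (7), w.h.p. $K^G\tau\le K^{2G}\exp(-25k\alpha t^2B)X_*=o(X_*)$. So the integer nearest to $Y_{G+1}/X_*$ equals $\mathrm{Val}$ with probability at least $\delta_*=\delta_{G+1}/2$. This holds for every choice of the matrices $Q_{uv}$. The computation calls the algorithm $O(\ln^{3G}n)$ times and takes time $n^{O(c)}$.

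Repeat it $O(\ln n)$ times, and keep the answers that occur with frequency at least $\delta_*/2$. This gives at most $h=\lceil2/\delta_*\rceil$ candidates, which include $\mathrm{Val}$ with probability at least $1-1/n$.

It remains to select the right candidate. We use the pruning idea of enumerative counting (Cai and Hemachandra 1991). Given a graph on $N_0$ vertices, choose $n=O(N_0^{10/\alpha})$ with $N\ge2hN_0$. A *box* is a product $V_1\times\dots\times V_t$ of vertex sets. Its *count* is the number of ordered $t$-cliques in it. This count is $\mathrm{Val}$ when $Q_{uv}$ is the adjacency matrix with the entries outside $V_u\times V_v$ set to zero.

Up to $2h$ boxes can be treated together. Use block-diagonal matrices, and multiply block $i$ of $Q_{12}$ by $(N_0^t+1)^i$. The digits of $\mathrm{Val}$ in base $N_0^t+1$ are then the counts. So we obtain at most $h$ candidates for the vector of counts.

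Start with the full box. In each round, split each of the at most $h$ current boxes by halving its largest side, and obtain candidates for the counts of the halves. Any $h$ distinct vectors are told apart by at most $h$ coordinates. Keep the corresponding boxes for the next round.

After $O(\ln N_0)$ rounds every box contains at most one tuple, and its count is known. Now go backwards. The counts of the kept boxes identify the right candidate, which gives the counts of the boxes kept one round earlier. W.h.p. this recovers the count of the full box, and we divide it by $t!$. The total time is $O(N_0^{c_1c})$ with $c_1$ independent of $t$, $c$ and $\delta$. □

Yin and Huang (2011) saw no transition in the running time of an exact counter at their critical values. All those values satisfy (2). Under the hypothesis of Corollary 1, exact counting takes superpolynomial time on both sides of each of them. This says nothing about solvers that only compare $X$ with a fixed threshold.

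## On Estimating the Number of Solutions to High Precision

We now show that the order $B$ in Corollary 1 is best possible. No restriction on domain size or tightness is needed beyond (2).

**Theorem 2** Assume (2). There is a deterministic algorithm that w.h.p., simultaneously for all integers $1\le b\le n^{1/3}$, gives $b$ digits of $X$ in time $n^{O(1+b/B)}$.

*Proof.* Apply Lemmas 1 and 2 with $W=\emptyset$, and put $s=\lceil(b+2+\ln n)/(\gamma\ln n)\rceil$. The algorithm evaluates

$$E(X)\exp\Big(\sum_{|V|<s}\psi(V)\Big).$$

By (5) and Lemma 2(b), the logarithm of this number differs from $\ln X$ by at most $n^{1-\gamma s}\le\exp(-b-2)$. By Lemma 2(c), the time is $n^{O(1+s/L)}=n^{O(1+b/B)}$, and the rounding errors total $2^{-n+o(n)}$. □

Omitting the exponential factor gives AE-count. The exponent of the running time in Theorem 2 grows with $b/B$. The next theorem says exactly when this growth can be avoided.

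**Theorem 3** Assume (2). The following statements are equivalent.

(i) #Clique is fixed-parameter tractable, in the sense of Definition 3.

(ii) There is a constant $c$ such that, for every $C$, some randomized algorithm with running time $O(n^c)$ gives $CB$ digits of $X$ with probability $1-o(1)$.

(iii) There is a constant $c$ such that, for every $C$, some randomized algorithm with running time $O(n^c)$ gives $CB$ digits of $X$ with probability bounded away from zero as $n\to\infty$.

*Proof.* Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 1. Assume (i) and fix $C$. We may assume the conclusions of Lemmas 1 and 2 with $W=\emptyset$, since on other instances the algorithm can stop at its time bound.

Put $s=\lceil(C+1)L/\gamma\rceil$. By Lemma 2(d) and Cauchy's estimate, the Taylor polynomial of $\ln\Xi$ of degree $s$ gives $\ln\Xi(1)$ within $2n^{1-\gamma s}=o(\exp(-CB))$. So it suffices to compute $\Xi(\lambda)$ modulo $\lambda^{s+1}$.

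After multiplication by $d^n(qD)^m$, its coefficients are integers with $n^{O(1)}$ bits. By Chinese remaindering, we may work modulo $n^{O(1)}$ primes of $O(\ln n)$ bits that do not divide $d\cdot qD$. Fix one of them. All calculations below are with power series modulo this prime and modulo $\lambda^{s+1}$.

*Step 1: removing the trees.* We use a power series form of the loop series of Chertkov and Chernyak (2006). Add a value $*$ to the domain. Put $\nu(*)=1-\lambda$ and $\nu(a)=\lambda/d$ for $a\in[d]$. Let $f_e=0$ when any argument is $*$. Then

$$\Xi(\lambda)=\sum_y\prod_v\nu(y_v)\prod_e(1+f_e(y)).$$

For $v\in e$, consider the belief propagation equations

$$h_{e,v}(a)=1+\sum_{y:\,y_v=a}f_e(y)\prod_{u\in e\setminus v}\nu_{u,e}(y_u),\qquad\nu_{u,e}\propto\nu\prod_{e'\ni u,\ e'\ne e}h_{e',u}.$$

Here $y$ ranges over assignments to the scope of $e$, and $\nu_{u,e}$ is normalized to have sum 1. Every nonzero term of the sum has a factor $\lambda$. So all $h_{e,v}$ and all normalizing constants are 1 modulo $\lambda$, and hence invertible. Moreover, two systems $h$ that agree modulo $\lambda^j$ have images that agree modulo $\lambda^{j+1}$. Thus $s$ iterations from $h=1$ give a solution.

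Write $\nu\prod_{e\ni v}h_{e,v}=z_v\nu_v$, where $\nu_v$ has sum 1. Put $\phi_e(y)=(1+f_e(y))/\prod_{v\in e}h_{e,v}(y_v)$. The function $\nu_u/h_{e,u}$ is proportional to $\nu_{u,e}$. By the equations, averaging $\phi_e$ over any $k-1$ of its variables, with the weights $\nu_u$, therefore gives a constant. This constant is the full average $z_e$ of $\phi_e$, and it is 1 modulo $\lambda$. With $g_e=\phi_e/z_e-1$ we get

$$\Xi(\lambda)=\prod_vz_v\prod_ez_e\ \sum_F\ \sum_y\prod_v\nu_v(y_v)\prod_{e\in F}g_e(y).\tag{12}$$

The term of $F$ vanishes unless every constraint of $F$ has at least two variables that lie in other constraints of $F$. Furthermore, $\nu_v(a)$ is divisible by $\lambda$ for $a\ne*$, and $g_e(y)$ is divisible by $\lambda$ when an argument is $*$. So the term of $F$ has order at least $v(F)/k$ in $\lambda$, and it vanishes unless $v(F)\le ks$.

*Step 2: the remaining shapes.* Let $F$ satisfy both conditions. Delete the variables of degree one from its incidence graph. The remaining graph has minimum degree at least two, and by Lemma 1(c),

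$$\sum(\deg-2)=2\big((k-1)|F|-v(F)\big)=O(1).$$

In particular $|F|=O(L)$. Only $O(1)$ constraints have degree at least three in this graph or contain a variable of degree at least three. The other constraints form $O(1)$ paths and some isolated cycles.

Hence $F$ splits into $O(1)$ *pieces*, each of one of three kinds:

- a single constraint;
- a path of length at most $L$, which meets the other pieces only at its ends;
- a union of isolated cycles, each of length at most $L$, with total length at most $2L$.

Up to isomorphism, $F$ is described by a bounded structure, $O(1)$ path lengths, and a partition of an integer $O(L)$ into cycle lengths. There are $n^{o(1)}$ such descriptions. For graphs with $j$ vertices, testing isomorphism and counting automorphisms take time $\exp(j^{1/2+o(1)})$ (Babai and Luks 1983, Mathon 1979). So in time $n^{o(1)}$ we can list the shapes without repetition, with their numbers of automorphisms. For each shape, it remains to sum the term of (12) over all its embeddings, and to divide by its number of automorphisms.

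*Step 3: summing over embeddings.* A *state* of a piece is an embedding of that piece, together with values for the variables that it shares with other pieces. There are at most $k$ such variables. By Lemma 1(a), a single constraint or a path piece has at most $n(k!\Delta)^L=n^{2+o(1)}$ embeddings. By Lemma 1(d), a union of cycles has at most $(\ln n)^{4L}=n^4$. So every piece has $n^{O(1)}$ states, which can be listed in time $n^{O(1)}$. These exponents do not depend on $C$.

Assign the factor $\nu_v$ of each shared variable to one of its pieces. The *weight* of a state is the product of the factors $g_e$ and $\nu_v$ of the piece, summed over its unshared variables. It is computed by matrix multiplication along the paths and cycles.

States of the pieces combine into one embedding with consistent values exactly when they are pairwise compatible. This means that they agree on shared variables and their values, and have disjoint images otherwise. The required sum is therefore the sum, over the $t$-cliques of a $t$-partite compatibility graph, of the product of the vertex weights. Here $t=O(1)$ is the number of pieces.

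Write each weight as a 0/1 combination of the $O(L\ln n)$ elements $2^i\lambda^j$, and expand the product. The sum becomes a linear combination of $n^{o(1)}$ ordinary $t$-clique counts in graphs with $n^{O(1)}$ vertices. By (i), with majority voting, all these counts can be computed w.h.p. in polynomial time, with an exponent independent of $C$. This proves (ii). □

Statement (i) does not mention $k$, $\alpha$, $r$ or $p$. So if (iii) holds at one point of the satisfiable region, then (ii) holds at every point satisfying (2).

## Conclusion

In this paper we studied how accurately the solutions of Model RB can be counted strictly inside the satisfiable region. First, polynomial time suffices for any constant multiple of $\ln^2n/\ln\ln n$ digits. Second, the exponent of the running time must grow with that constant if and only if #Clique is not fixed-parameter tractable in the sense of Definition 3. Under this hypothesis, Model RB is a counting benchmark with a guarantee on both sides: the leading digits of an answer can be checked in polynomial time, while no polynomial-time counter finds the whole answer with probability bounded away from zero. We have not shown #P-hardness, and our results do not cover the satisfiability threshold itself.
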